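# On the Gaussian approximation of kernel density estimators beyond the Komlós–Major–Tusnády rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** At nonparametric rates, a centred kernel density estimator has no nondegenerate weak limit in $L^p$. We determine how closely it can nevertheless be coupled with a Gaussian process. We first prove that, for any density on the $d$-dimensional torus that is bounded away from zero and infinity, the first $m$ Fourier coefficients of the empirical process are asymptotically Gaussian in total variation if and only if $m=o(\sqrt n)$. We then study the standardised estimator with bandwidth $h\to0$ on a cube of $\mathbb R^d$ near which the density is bounded in the same way. Suppose that $nh^d$ grows polynomially and that the kernel is compactly supported, with a Fourier transform decaying at the exact order $\beta>d$. The smallest coupling error in probability in $L^p$, $2\le p<\infty$, is then of order
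$$(nh^d)^{-1/2}\max(1,nh^{2d})^{-(\beta-d)/(2d)}.$$
In this setting, the Komlós–Major–Tusnády order $(nh^d)^{-1/2}$ is therefore optimal exactly when $nh^{2d}$ stays bounded. For the Gaussian kernel, the error is stretched-exponentially small once $1/h$ and $nh^{2d}$ grow polynomially.

**AMS Subject Classifications:** 62G07, 62G20, 60F05, 60F17.

**Keywords:** Kernel density estimator, strong approximation, total variation, $L^p$ space.

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ with law $P$ and density $f$ on $\mathbb R^d$. Given a kernel $K$ of integral 1 and a bandwidth $h\to0$, write $K_h=h^{-d}K(\cdot/h)$ and
$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f_n=\mathbb E\widehat f_n,\qquad Z_n=\sqrt{nh^d}\,(\widehat f_n-f_n).$$
A functional central limit theorem for $Z_n$ would give the asymptotic law of all its continuous functionals at once. No such theorem holds. After Ruymgaart (1998) and Nishiyama (2011) had treated $L^2$, Stupfler (2014) showed that, under mild conditions, $Z_n$ has no Borel measurable weak limit in weighted $L^p$ spaces. The remaining possibility is to compare $Z_n$ with the centred Gaussian process $G_n$ having the same covariance, which moves with $n$. We ask how close these two processes can be.

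The idea of such a comparison goes back to Bickel and Rosenblatt (1973). For $d=1$, the construction of Komlós, Major and Tusnády (1975), KMT for short, gives a uniform error $(nh)^{-1/2}\log n$. For $d\ge2$, Rio (1994) obtained $(nh^d)^{-1/(2d)}\sqrt{\log n}$. Cattaneo and Yu (2025) improved this to $(nh^d)^{-1/d}\sqrt{\log n}+(nh^d)^{-1/2}\log n$ for Lipschitz kernels. They take the KMT rate as the optimal benchmark and leave open whether their rates can be improved.

We show that, for approximation in probability, this benchmark is correct only below the critical bandwidth $n^{-1/(2d)}$. Above it, the error is governed by the smoothness of the kernel. Theorem 3 gives its exact order in $L^p$, $2\le p<\infty$, in every dimension. It assumes a density locally bounded away from zero and infinity, a compactly supported kernel of Fourier decay order $\beta>d$, and polynomial growth of $nh^d$. For $d=1$ and $h=n^{-1/5}$, the KMT order $n^{-2/5}$ becomes $n^{-7/10}$ for the Epanechnikov kernel and $n^{-1}$ for the biweight kernel. For the Gaussian kernel the error is at most $\exp(-cn^{2/5})$, by Theorem 4.

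The reason is a sharp central limit theorem in total variation, Theorem 1. On the torus, for a density bounded away from zero and infinity, the empirical process and a Brownian bridge can be made to have *exactly the same* first $m$ Fourier coefficients, with probability tending to 1, if and only if $m=o(\sqrt n)$.

General high-dimensional bounds do not give this. Even over convex sets, the Berry–Esseen inequality of Ling (2026) requires $m=o(n^{1/3})$ here. The entropic bounds of Courtade, Fathi and Pananjady (2019) and Eldan, Mikulincer and Zhai (2020) require a regular density for each summand, whereas our summands lie on a $d$-dimensional surface of $\mathbb R^m$. The closest earlier results we know of concern other vectors. The threshold $\sqrt n$ appears in Portnoy (1986) and, for jittered multinomial counts, in Carter (2002) and Ouimet (2021). Johansson and Lambert (2021) bound the total variation distance for traces of random unitary matrices.

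Our proof splits the frequencies into dyadic blocks, orthogonal in $L^2(P)$, and treats each block conditionally on the lower ones. Orthogonality makes the product of $f$ with any function in a block the divergence of a small vector field. This compensates for the weak smoothing that moving the observations provides at low frequencies. Several ingredients are borrowed:

- the splitting and integration by parts follow the approach of Bally and Caramellino (2016);
- the pairing of a Stein kernel with the score of an independent summand comes from Nourdin, Peccati and Swan (2014) and Courtade *et al.* (2019);
- the successive conditional couplings are in the style of Talagrand (1996);
- the $L^q$ perturbation argument is that of Meyers (1963);
- the lower bounds use a cubic statistic, as in Bubeck, Ding, Eldan and Rácz (2016).

Section 2 contains the theorems and their proofs. Section 3 discusses the bias and the bandwidth. Three lemmas are proved in the Appendix.

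## 2 Main results

We write $\|\cdot\|_s$ for Lebesgue norms, $\|W\|_{(q)}=(\mathbb E|W|^q)^{1/q}$ for random variables, and $\mathcal Fg(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$. The empirical process is $\alpha_n(g)=n^{-1/2}\sum_i(g(X_i)-Pg)$. A *bridge* $B$ is a centred Gaussian process indexed by $L^2(P)$ with the same covariance as $\alpha_n$. The total variation, Hellinger and relative entropy functionals satisfy
$$d_H^2/2\le d_{TV}\le d_H\le\mathrm{Ent}^{1/2}.$$

We begin on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, under the hypothesis

(H1) The observations take values in $\mathbb T^d$, and $1/b\le f\le b$ for some $b\ge2$.

Fix $q\ge2$. Until Theorem 3, the positive constants $c,C$ depend only on $d,b,q$. Let $\mathcal T_r$ be the space of real trigonometric polynomials with frequencies $|k|_\infty<r$. For $g\in\mathcal T_r$, the inequalities of Bernstein and Nikolskii state that
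$$\|\nabla g\|_s\le Cr\|g\|_s\quad(1\le s\le\infty),\qquad \|g\|_s\le Cr^{d(1/2-1/s)}\|g\|_2\quad(2\le s\le\infty).$$
We also use Rosenthal's (1970) inequality for independent centred variables:
$$\mathbb E\Big|\sum W_i\Big|^q\le C\Big(\sum\mathbb EW_i^2\Big)^{q/2}+C\sum\mathbb E|W_i|^q.$$

Equip $E_j=\{g\in\mathcal T_{2^j}:Pg=0\}$ with the inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_P$ of $L^2(P)$. Let $H_j$ be the orthogonal complement of $E_{j-1}$ in $E_j$. Subscripts $j$ and $\le j$ on a vector denote its projections on $H_j$ and $E_j$.

Let $J$ be the largest integer such that $2^{Jd}\le c_0n/\log n$, with $c_0$ chosen below. Define $S\in E_J$ by $\langle S,g\rangle=\alpha_n(g)$ for $g\in E_J$, and put
$$Y=S+n^{-3}V,$$
where $V$ is an independent standard Gaussian vector of $E_J$. Since $S$ is bounded, $Y_{\le j}$ has a smooth positive density $p_j$ whose logarithm has a bounded Hessian. Define $\theta_j\in H_j$ by
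$$\langle\theta_j,u\rangle=\partial_u\log p_j(Y_{\le j})+\langle Y_j,u\rangle,\qquad u\in H_j,$$
where $\partial_u$ is the derivative in the direction $u$. Thus $\theta_j$ is the score of $Y_j$ given $Y_{\le j-1}$, relative to the standard Gaussian law. All our upper bounds rest on the following estimate.

**Proposition 1.** *Assume (H1). There are $c_0$ and $n_0$, depending only on $d,b,q$, such that for $n\ge n_0$:*

*(i) the laws of $S$ and $Y$ are at total variation distance at most $Cn^{-3/2}$;*

*(ii) for $1\le j\le J$ and $u\in H_j$, we have $\|\langle\theta_j,u\rangle\|_{(q)}\le C(2^{jd}/n)^{1/2}|u|_P$.*

**Proof of Proposition 1.** Fix $j$ and set $r=2^j$, $m=r^d$. Define $\psi(x)\in E_j$ by $\langle\psi(x),g\rangle=g(x)$ for $g\in E_j$, so that $S_{\le j}=n^{-1/2}\sum_i\psi(X_i)$. Throughout, $\varphi$ is a smooth compactly supported function on $E_j$.

*Step 1: smoothing by a subsample.* As $f\ge1/b$, we may generate each $X_i$ by first drawing a label. With probability $1/b$ the point is uniform, and otherwise it has density $(bf-1)/(b-1)$.

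Let $A\subset\{1,\dots,n\}$ have at least $\lfloor n/2\rfloor$ elements. The number $N$ of uniform points in $A$ is at least $n/(4b)$, except with probability $e^{-cn}$. When it is, apply Lemma 1 to these points, conditionally on everything else, and set $\chi_A=\chi$, $\rho_A=\sqrt n\rho$. Otherwise set $\chi_A=0$, $\rho_A=0$. Then
$$\mathbb E[\chi_A\,\partial_\xi\varphi(S_{\le j}+\eta)]=\mathbb E[\varphi(S_{\le j}+\eta)\langle\xi,\rho_A\rangle]\tag{1}$$
whenever $\xi,\eta\in E_j$ are square integrable functions of $V$ and of the observations outside $A$. Moreover, if $c_0$ is small and $n_0$ is large,
$$\sup_x\|\nabla\rho_A(x)\|_{(q)}\le Cr\sqrt m,\qquad \mathbb P(\chi_A<1)\le e^{-cn}+Cme^{-cn/m}\le n^{-3q}.\tag{2}$$

Take $j=J$, $A=\{1,\dots,n\}$ and $|\varphi|\le1$. Using (1) with $\xi=V$ and $\eta=tV$ gives
$$|\mathbb E\varphi(Y)-\mathbb E\varphi(S)|\le2\mathbb P(\chi_A<1)+\int_0^{n^{-3}}|\mathbb E[\varphi(S+tV)\langle V,\rho_A\rangle]|\,dt.$$
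By the Poincaré inequality on the torus,
$$\mathbb E|\langle V,\rho_A\rangle|\le\mathbb E|\rho_A|_P\le C\,\mathbb E\|\nabla\rho_A\|_2\le Cr\sqrt m\le Cn^{3/2}.$$
This proves (i).

Return to general $j$ and $A$, and put $\rho_A^*=\rho_A+n^3(1-\chi_A)V_{\le j}$. Adding to (1) a Gaussian integration by parts in $V$, we obtain
$$\mathbb E[\partial_\xi\varphi(Y_{\le j})]=\mathbb E[\varphi(Y_{\le j})\langle\xi,\rho^*_A\rangle]\tag{3}$$
for every bounded function $\xi$ of the observations outside $A$. The Bernstein and Nikolskii inequalities give $\|\nabla V_{\le j}(x)\|_{(q)}\le Cr\sqrt m$. Since $V$ and $\chi_A$ are independent, (2) yields
$$\sup_x\|\nabla\rho_A^*(x)\|_{(q)}\le Cr\sqrt m.\tag{4}$$

*Step 2: a small vector field.* Let $u\in H_j$ with $|u|_P=1$. Then $u$ is orthogonal to $\mathcal T_{r/2}$ in $L^2(P)$, so the Fourier coefficients of $fu$ vanish for $|k|_\infty<r/2$.

Choose a real Schwartz function $\lambda$ on $\mathbb R^d$ of integral 1, with $\mathcal F\lambda$ supported in $(-1/2,1/2)^d$, and let $\lambda_r=r^d\lambda(r\,\cdot)$. Then $\lambda_r*(fu)=0$. Hence, for smooth $\zeta$ on $\mathbb T^d$,
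$$P(u\zeta)=\iint\lambda_r(t)(fu)(x)[\zeta(x)-\zeta(x+t)]\,dt\,dx=P(U\cdot\nabla\zeta),\tag{5}$$
where
$$U(x)=-\frac1{f(x)}\int_0^1\!\!\int_{\mathbb R^d}t\,\lambda_r(t)\,(fu)(x-st)\,dt\,ds.$$
Minkowski's inequality gives $\|U\|_s\le Cr^{-1}\|u\|_s$ for every $s$. Therefore $U$ is bounded and
$$\|U\|_2\le C/r,\qquad\|U\|_q\le Cm^{1/2-1/q}/r.\tag{6}$$

*Step 3: the score.* Split the indices into two sets $A$ and $A'$, each of size at least $\lfloor n/2\rfloor$. Define
$$\xi_A=\frac1n\sum_{i\in A}\big(U(X_i)\cdot\nabla\psi(X_i)-u\big)\in E_j,$$
and $\xi_{A'}$ in the same way. By (5), the summands are centred. Apply (5) to $\varphi(Y_{\le j})$ as a function of each $X_i$ in turn, and sum over $i$:
$$\mathbb E[\langle S,u\rangle\varphi(Y_{\le j})]=\mathbb E[(\partial_u+\partial_{\xi_A}+\partial_{\xi_{A'}})\varphi(Y_{\le j})].$$
We treat $\xi_A$ by (3) applied to the subsample $A'$, and conversely. This gives
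$$\mathbb E[\langle Y_j,u\rangle\varphi(Y_{\le j})-\partial_u\varphi(Y_{\le j})]=\mathbb E[\varphi(Y_{\le j})\,\Xi],$$
with
$$\Xi=\langle\xi_A,\rho^*_{A'}\rangle+\langle\xi_{A'},\rho^*_A\rangle+n^{-3}\langle V,u\rangle.$$
The left-hand side is also $\mathbb E[\varphi(Y_{\le j})\langle\theta_j,u\rangle]$. Consequently $\langle\theta_j,u\rangle=\mathbb E(\Xi\mid Y_{\le j})$, and it suffices to bound $\|\Xi\|_{(q)}$.

The polynomial $\rho^*_{A'}$ is independent of $(X_i)_{i\in A}$, and
$$\langle\xi_A,\rho^*_{A'}\rangle=\frac1n\sum_{i\in A}\big[(U\cdot\nabla\rho^*_{A'})(X_i)-P(U\cdot\nabla\rho^*_{A'})\big].$$
Apply Rosenthal's inequality conditionally on $\rho^*_{A'}$, then Minkowski's inequality, (4) and (6):
$$\|\langle\xi_A,\rho^*_{A'}\rangle\|_{(q)}\le Cr\sqrt m\,\big(n^{-1/2}\|U\|_2+n^{1/q-1}\|U\|_q\big)\le C\sqrt{m/n}.$$
The second term of $\Xi$ obeys the same bound, and the third has norm at most $Cn^{-3}$. This proves (ii). ■

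Let $\nu_{n,R}$ and $\gamma_R$ denote the laws of the restrictions of $\alpha_n$ and $B$ to $\mathcal T_R$. Equivalently, these are the joint laws of their Fourier coefficients of order $|k|_\infty<R$.

**Theorem 1.** *Assume (H1). There are $c,C,R_0$, depending only on $d$ and $b$, such that for all $n\geq1$ and all integers $R\ge R_0$,*
$$c\min(1,R^d/\sqrt n)\le d_H(\nu_{n,R},\gamma_R)\le C\min(1,R^d/\sqrt n).$$
*The upper bound holds for every $R\ge1$. Hence $d_{TV}(\nu_{n,R},\gamma_R)\to0$ if and only if $R^d/\sqrt n\to0$. If $R^d/\sqrt n\to\infty$, then $d_{TV}(\nu_{n,R},\gamma_R)\to1$.*

**Proof of Theorem 1.** For the upper bound we may assume that $n$ is large and $R^d\le\sqrt n$. Let $j_0$ be the least integer with $2^{j_0}\ge R$, so that $j_0\le J$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{Ent}(\nu|\gamma)\le\frac12\int|\nabla\log(d\nu/d\gamma)|^2d\nu$ for a standard Gaussian law $\gamma$. Apply it to the conditional law of each block given the lower ones. The chain rule for entropy and Proposition 1(ii) give
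$$\mathrm{Ent}(\mathcal L(Y_{\le j_0})\,|\,\gamma)\le\frac12\sum_{j\le j_0}\mathbb E|\theta_j|_P^2\le C\sum_{j\le j_0}\dim(H_j)\frac{2^{jd}}n\le\frac{CR^{2d}}n.\tag{7}$$
By Proposition 1(i), the Hellinger distance between the laws of $S$ and $Y$ is at most $Cn^{-3/4}$. The upper bound follows.

For the lower bounds, note that both distances are nondecreasing in $R$. We may thus assume that $M:=R^d\le R_0^dn$. We apply Lemma 3 on $\mathbb T^d$ to
$$g(x)=\sum_{|k|_\infty<R}e^{2\pi ik\cdot x},\qquad g_x=g(x-\cdot)-(f*g)(x).$$
Since $|\mathcal Fg|\le1$ and $\sum_k|\mathcal Fg(k)|\le CM$, we have
$$\|g\|_\infty+\|g\|_2^2\le CM,\qquad\|w*g\|_2\le\|w\|_2\ \text{ for all }w\in L^2.$$
Together with $f\le b$, this gives conditions (a) and (b) of the lemma. Furthermore,
$$\int Pg_x^3\,dx=\int g^3-3\int(f*g)(f*g^2)+2\int(f*g)^3=\int g^3+O(M),\tag{8}$$
because $\|f*g\|_2\le C$ and $\|f*g\|_\infty+\|f*g^2\|_\infty\le CM$. Counting the solutions of $k_1+k_2+k_3=0$ shows that $\int g^3=(3R^2-3R+1)^d\ge M^2$. So (c) holds for $R\ge R_0$.

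Lemma 3 now provides a statistic with mean $\Delta\ge cM^2/\sqrt n$ under $\nu_{n,R}$, mean 0 under $\gamma_R$, and variance at most $CM^2$ under both. The Cauchy–Schwarz inequality gives $\Delta\le C(\Delta+M)\,d_H(\nu_{n,R},\gamma_R)$, which is the lower bound. Chebyshev's inequality gives $d_{TV}\ge1-Cn/M^2$, which proves the last assertion. ■

On the torus, define $\widehat f_n$ with the periodised kernel, whose Fourier coefficients are $\mathcal FK(hk)$. If $\mathcal FK$ has compact support, then $Z_n$ is determined by the restriction of $\alpha_n$ to $\mathcal T_{C/h}$. Since $\mathcal FK$ is continuous and $\mathcal FK(0)=1$, it also determines the restriction to $\mathcal T_{c/h}$. Here $c,C$ depend on $K$. Theorem 1 therefore has the following consequence.

**Corollary 1.** *Assume (H1), that $h\to0$, and that $K$ is integrable with $\mathcal FK$ compactly supported. Let $1\le p\le\infty$. Then*
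$$\sup_{\mathcal A}|\mathbb P(Z_n\in\mathcal A)-\mathbb P(G_n\in\mathcal A)|\to0,$$
*where $\mathcal A$ ranges over all Borel sets of $L^p(\mathbb T^d)$, if and only if $nh^{2d}\to\infty$.*

For other kernels, the high frequencies must be coupled too. The next theorem does so without disturbing the exact agreement at low frequencies. Write
$$e_r(g)=\Big(\sum_{|k|_\infty\ge r}|\mathcal Fg(k)|^2\Big)^{1/2}.$$

**Theorem 2.** *Assume (H1) and fix $q\ge2$. For $n$ large, depending only on $d,b,q$, and for every integer $R\ge1$, one can construct on one probability space the sample, a bridge $B$ and an event $\Omega$ with the following properties. First, $\mathbb P(\Omega^c)\le CR^d/\sqrt n$. Second, on $\Omega$ we have $\alpha_n(g)=B(g)$ for all $g\in\mathcal T_R$. Third, for every continuous $g$,*
$$\big\|(\alpha_n(g)-B(g))\mathbb 1_\Omega\big\|_{(q)}\le\frac C{\sqrt n}\sum_{j:\,2^j\ge R}2^{jd/2}e_{2^j}(g)+Ce_{r_n}(g),\qquad r_n=c\Big(\frac n{\log n}\Big)^{1/d}.\tag{9}$$

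**Proof of Theorem 2.** If $R^d>\sqrt n$, take $\Omega=\emptyset$. Otherwise define $j_0\le J$ as before, and start from $Y$.

By (7), we can generate from $Y_{\le j_0}$ and an independent uniform variable a standard Gaussian vector $B_{\le j_0}$ of $E_{j_0}$ such that $\mathbb P(B_{\le j_0}\ne Y_{\le j_0})\le CR^d/\sqrt n$.

For $j_0<j\le J$, apply Lemma 2 to $(Y_{\le j-1},Y_j)$, with a fresh uniform variable each time. By Proposition 1(ii), this produces a standard Gaussian vector $B_j$ of $H_j$ with
$$\|\langle Y_j-B_j,u\rangle\|_{(q)}\le C(2^{jd}/n)^{1/2}|u|_P,\qquad u\in H_j.\tag{10}$$
The vector $B_j$ is independent of $Y_{\le j-1}$ and of the uniform variables used earlier, hence of $B_{\le j-1}$. So $B_{\le J}$ is standard Gaussian in $E_J$. Complete it to a bridge by adding an independent Gaussian part on the orthogonal complement of $\mathcal T_{2^J}$.

Finally, use a maximal coupling of $Y$ with a copy of $S$, and draw the sample from its conditional law given this copy. The event $\Omega=\{S=Y,\ Y_{\le j_0}=B_{\le j_0}\}$ has the first two properties, by Proposition 1(i).

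To prove (9), write $g=g'+g''$, where $g'\in\mathcal T_{2^J}$ is the Fourier partial sum of $g$. On $\Omega$,
$$\alpha_n(g')-B(g')=\sum_{j_0<j\le J}\langle Y_j-B_j,g'\rangle.$$
Since $H_j$ is orthogonal to $\mathcal T_{2^{j-1}}$, the projection of $g'$ on $H_j$ has norm at most $\sqrt b\,e_{2^{j-1}}(g)$. By (10), the contribution of $g'$ is bounded by the sum in (9).

For the remainder, we have $\|g''\|_2=e_{2^J}(g)$, and the Cauchy–Schwarz inequality gives $\|g''\|_\infty\le C\sum_{j\ge J}2^{jd/2}e_{2^j}(g)$. Rosenthal's inequality yields
$$\|\alpha_n(g'')\|_{(q)}+\|B(g'')\|_{(q)}\le C\big(\|g''\|_2+n^{-1/2}\|g''\|_\infty\big).$$
As $2^J\ge r_n$ for a suitable $c$, this proves (9). ■

We now move to $\mathbb R^d$. Fix a closed cube $I$ of positive volume and introduce the hypotheses

(H2) The density $f$ is bounded above and below by positive constants on a neighbourhood of $I$.

(K1) The kernel $K$ is continuous and compactly supported, and $|\mathcal FK(\xi)|\le C(1+|\xi|)^{-\beta}$ for some $\beta>d$.

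(K2) For some $c>0$ and all large $r$, the set $\{\xi\in[-1,1]^d:|\mathcal FK(r\xi)|<cr^{-\beta}\}$ has Lebesgue measure at most $1/4$.

Hypothesis (K2) says that the order $\beta$ is exact, while allowing $\mathcal FK$ to vanish. By the asymptotics of Bessel functions, kernels proportional to $(1-|x|^2)_+^\nu$ with $\nu>(d-1)/2$ satisfy (K1) and (K2) with $\beta=\nu+(d+1)/2$.

For $\delta\in(0,1)$, the best error in probability is
$$\pi_{n,p}(\delta)=\inf\big\{t:\ \mathbb P(\|Z_n-G_n\|_{L^p(I)}>t)\le\delta\text{ for some coupling of }Z_n\text{ and }G_n\big\}.$$
Here $G_n$ is taken with continuous paths. In the rest of this section, constants may depend on all fixed parameters, but not on $n$ or $h$.

**Theorem 3.** *Assume (H2) and (K1), that $h\to0$, and that $nh^d\ge n^\kappa$ for some $\kappa>0$. Fix $\delta\in(0,1)$ and set*
$$\varepsilon_n=(nh^d)^{-1/2}\max(1,nh^{2d})^{-(\beta-d)/(2d)}.$$

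*(i) For $1\le p<\infty$, we have $\pi_{n,p}(\delta)=O(\varepsilon_n)$. For every $\eta>0$, we have $\pi_{n,\infty}(\delta)=O(n^\eta\varepsilon_n)$.*

*(ii) If (K2) also holds, then $\liminf_n\pi_{n,p}(\delta)/\varepsilon_n>0$ for $2\le p\le\infty$.*

**Proof of Theorem 3.** After a translation and a dilation, we may assume that $I$ lies in the interior of $Q=[0,1]^d$ and that $f$ is bounded above and below on $Q$.

*Upper bounds.* Choose a closed cube $Q'$ in the interior of $Q$ whose interior contains $I$. Let $\widetilde X_i=X_i$ if $X_i\in Q'$, and otherwise draw $\widetilde X_i$ uniformly in $Q\setminus Q'$. Viewed on the torus, the $\widetilde X_i$ satisfy (H1). For small $h$, their periodic estimator coincides with $\widehat f_n$ on $I$. We may therefore work on the torus, where $Z_n(x)=\alpha_n(k_x)$ and $G_n(x)=B(k_x)$ for functions $k_x$ with $|\mathcal Fk_x(l)|=h^{d/2}|\mathcal FK(hl)|$.

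By (K1), $e_r(k_x)\le C(1+hr)^{d/2-\beta}$. Apply Theorem 2 with $R=\lfloor c_1n^{1/(2d)}\rfloor$, where $c_1$ is small enough that $\mathbb P(\Omega^c)\le\delta/2$. The first term of (9) is at most
$$\frac C{\sqrt{nh^d}}\sum_{2^j\ge R}(h2^j)^{d/2}(1+h2^j)^{d/2-\beta}\le\frac{C(1+hR)^{d-\beta}}{\sqrt{nh^d}}\le C\varepsilon_n.$$
The second term is at most
$$C(nh^d/\log n)^{1/2-\beta/d}=C\varepsilon_n(\log n)^{\beta/d-1/2}\min(nh^d,\sqrt n)^{-(\beta-d)/d}=o(\varepsilon_n).$$
Thus $D=(Z_n-G_n)\mathbb 1_\Omega$ satisfies $\sup_x\|D(x)\|_{(q)}\le C\varepsilon_n$. For $p<\infty$, take $q=\max(p,2)$ and conclude with Fubini's theorem and Markov's inequality.

For $p=\infty$, take $0<\tau<\min(1,\eta,\beta-d)$ and $q\ge2$ with $q\tau>d$. The Fourier coefficients of $k_x-k_y$ are bounded by
$$C(|x-y|/h)^\tau h^{d/2}(1+h|l|)^{-(\beta-\tau)}.$$
Repeating the computation with $\beta-\tau$ in place of $\beta$ gives
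$$\|D(x)-D(y)\|_{(q)}\le C|x-y|^\tau\max(h^{-1},n^{1/(2d)})^\tau\varepsilon_n\le C|x-y|^\tau n^\tau\varepsilon_n.$$
Kolmogorov's chaining inequality yields $\|\sup_I|D|\|_{(q)}\le Cn^\tau\varepsilon_n$, and (i) follows.

*Lower bound.* We work on $\mathbb R^d$ again, and it is enough to take $p=2$. For a large constant $L$, set
$$r=L\max(1,hn^{1/(2d)}),\qquad R=r/h,\qquad M=R^d.$$
Then $M\ge L^d\sqrt n$, and $M\le n$ for large $n$. The constants $c,C$ below do not depend on $L$.

Choose a real, even, smooth, compactly supported function $\omega$ such that $\mathcal F\omega$ is nonnegative, is positive on $[-1,1]^d\setminus\{0\}$, and is $O(|\xi|^{2\beta})$ at the origin. One may apply a high power of $-\Delta$ to the self-convolution of a narrow even bump. Define $w$ and $g$ by
$$\mathcal Fw(\xi)=r^{2\beta}\,\overline{\mathcal FK(h\xi)}\,\mathcal F\omega(\xi/R),\qquad g=w*K_h.$$
Both functions are real and supported in a ball of radius $Ch$. By (K1),
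$$\|\mathcal Fw\|_\infty\le Cr^\beta,\qquad0\le\mathcal Fg(R\xi)=r^{2\beta}|\mathcal FK(r\xi)|^2\mathcal F\omega(\xi)\le C|\xi|^{-2\beta}\mathcal F\omega(\xi).$$
Hence $\|\mathcal Fg\|_\infty\le C$ and $\|\mathcal Fg\|_1\le CM$.

By (K2), $\mathcal Fg(R\xi)\ge c$ on $[-1,1]^d$ outside a set of measure at most $3/8$; the extra $1/8$ accounts for a neighbourhood of the origin. The pairs $(\xi,\xi')$ with $\xi,\xi',\xi+\xi'\in[-1,1]^d$ have measure $3^d$. The exceptional set removes at most $3\cdot\frac38\cdot2^d<3^d$ of this measure. Therefore
$$\int g^3=\iint\mathcal Fg(\xi)\,\mathcal Fg(\xi')\,\mathcal Fg(\xi+\xi')\,d\xi\,d\xi'\ge cM^2.$$

Let $I'$ be a closed cube in the interior of $I$, and put $g_x=g(x-\cdot)-(f*g)(x)$ for $x\in I'$. Only the bounded function $f\mathbb 1_Q$ enters the convolutions. Conditions (a) and (b) of Lemma 3 thus follow as in the proof of Theorem 1. The computation (8) becomes
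$$\int_{I'}Pg_x^3\,dx=\int g(t)^3P(I'-t)\,dt+O(M)=P(I')\int g^3+O(hM^2+M).$$
We used $|P(I'-t)-P(I')|\le Ch$ on the support of $g$, and $\int|g|^3\le CM^2$. Condition (c) holds for large $n$.

On $I'$, the processes $z_n$ and $z$ of Lemma 3 are $h^{-d/2}w*Z_n$ and $h^{-d/2}w*G_n$, which involve only values on $I$. For any coupling, Plancherel's theorem gives
$$\|z_n-z\|_{L^2(I')}\le Ch^{-d/2}r^\beta\|Z_n-G_n\|_{L^2(I)}.$$
By Lemma 3, with probability at least $1-C(L^{-2d}+t^{-2})$,
$$\|Z_n-G_n\|_{L^2(I)}\ge\frac{c\,h^{d/2}r^{-\beta}M}{t\sqrt n}=\frac{cL^{d-\beta}}t\,\varepsilon_n.$$
Choosing $L$ and $t$ so large that this probability exceeds $\delta$ proves (ii). ■

For the Gaussian kernel, exact agreement of the low frequencies already gives an error smaller than every power of $n$.

**Theorem 4.** *Assume (H2), and let $K$ be the standard Gaussian density. Suppose that $n^{-1/(2d)+\kappa}\le h\le n^{-\kappa}$ for some $\kappa>0$. For every $\delta\in(0,1)$ there is $c>0$ such that, for large $n$,*
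$$\pi_{n,\infty}(\delta)\le\exp\big(-c\min(h^{-2},n^{1/d}h^2)\big).$$

**Proof of Theorem 4.** Define $\widetilde X_i$ as in the previous proof, and take $R=\lfloor c_1n^{1/(2d)}\rfloor$. Let $\widetilde K_h\in\mathcal T_R$ be the Fourier partial sum of the periodisation of $K_h$. For $x\in I$, consider
$$d_x(X_i,\widetilde X_i)=K_h(x-X_i)-\widetilde K_h(x-\widetilde X_i).$$
The Gaussian tails of $K$ and $\mathcal FK$ show that $d_x$ and its gradient in $x$ are uniformly bounded by $a_n=n^C(e^{-c/h^2}+e^{-ch^2R^2})$.

The empirical process of the pairs $(X_i,\widetilde X_i)$ is at most $2\sqrt n\,a_n$ on the functions $d_x$. By Kolmogorov's inequality, the supremum of the corresponding bridge over these functions is at most $Ca_n$ with probability $1-\delta/2$.

If $c_1$ is small, Theorem 1 allows the empirical and Gaussian processes indexed by the functions $\widetilde K_h(x-\cdot)$ to be made equal with probability $1-\delta/2$. Gluing the three couplings gives $\pi_{n,\infty}(\delta)\le C\sqrt n\,a_n$. Both $h^{-2}$ and $n^{1/d}h^2$ are at least $n^{2\kappa}$, so the powers of $n$ can be absorbed into the exponential. ■

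**Remark.** Theorem 2 also gives a statement with no bandwidth. Assume (H1), let $s>d$, and consider the norm
$$\|\mu\|_{H^{-s}}^2=\sum_{k\ne0}|k|^{-2s}|\mathcal F\mu(k)|^2.$$
For fixed $\delta$, the best error in probability between $\alpha_n$ and a bridge has exact order $n^{-s/(2d)}$ in this norm. Indeed, apply (9) to each sine and cosine with $R=\lfloor c_1n^{1/(2d)}\rfloor$. The mean square error on $\Omega$ is then at most
$$C(R^{2d-2s}/n+r_n^{d-2s})\le Cn^{-s/d}.$$
Conversely, the family used in the proof of Theorem 1 satisfies $\|\alpha_n-B\|_{H^{-s}}\ge cR^{-s}\|z_n-z\|_2$. The lower bound follows from Lemma 3 with $R^d$ a large multiple of $\sqrt n$.

## 3 The bias term and the bandwidth

Since $f_n$ is deterministic, our results compare $\widehat f_n$ itself with the Gaussian process $f_n+(nh^d)^{-1/2}G_n$. They require neither smoothness of $f$ nor undersmoothing.

Smoothness enters only through the choice of $h$. The bandwidth balancing bias and variance for a density of smoothness $s$ is $h\asymp n^{-1/(2s+d)}$. It satisfies $nh^{2d}\to\infty$ exactly when $s>d/2$. Under the hypotheses of Theorem 3, these are the rate-optimal estimators for which the KMT order can be beaten. For $d=1$, this is also the threshold in Nussbaum's (1996) equivalence theorem.

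For $d=1$ and $h=n^{-1/5}$, the errors in $L^p(I)$, $2\le p<\infty$, are as follows. They should be compared with the KMT order $n^{-2/5}$.

| Kernel | $\beta$ | Order of $\pi_{n,p}(\delta)$ |
|---|---|---|
| Epanechnikov | 2 | $n^{-7/10}$ |
| Biweight | 3 | $n^{-1}$ |
| Triweight | 4 | $n^{-13/10}$ |
| Gaussian | – | at most $\exp(-cn^{2/5})$ |

These are approximations in probability. Unlike the KMT inequality, they do not come with an exponentially small exceptional event. For exact agreement on $\mathcal T_R$ this cannot be avoided: by Theorem 1, the exceptional probability is at least $c\min(1,R^{2d}/n)$ for $R\ge R_0$. We have not proved a lower bound for $p<2$, nor removed the factor $n^\eta$ for $p=\infty$.

## Appendix: auxiliary results and their proofs

The first lemma quantifies the smoothing obtained by moving uniform points.

**Lemma 1.** *Assume (H1). Let $r=2^j$ with $j\geq1$, let $m=r^d$, and define $\psi$ as in the proof of Proposition 1. Let $y_1,\dots,y_N$, with $N\ge m$, be independent and uniform on $\mathbb T^d$, and put $T=\sum_i\psi(y_i)$. There are functions $\chi\in[0,1]$ and $\rho\in E_j$ of these points such that, for all $\xi\in E_j$ and all smooth $\varphi$,*
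$$\mathbb E[\chi\,\partial_\xi\varphi(T)]=\mathbb E[\varphi(T)\langle\xi,\rho\rangle],$$
*and*
$$\sup_x\|\nabla\rho(x)\|_{(q)}\le Cr\sqrt{m/N},\qquad\mathbb P(\chi<1)\le Cme^{-cN/m}.$$

**Proof of Lemma 1.** *The cutoff.* Let $F_r$ be the Fejér kernel, with coefficients $(1-|k|/r)_+$, and set
$$D_r(x)=\prod_{l=1}^d(2F_{2r}-F_r)(x_l),\qquad D_r^+(x)=\prod_{l=1}^d(2F_{2r}+F_r)(x_l).$$
Convolution with $D_r$ fixes $\mathcal T_r$. Moreover $|D_r|\le D_r^+$, $D_r^+\in\mathcal T_{2r}$ and $\int D_r^+=3^d$.

Let $a(x)=N^{-1}\sum_iD_{2r}(x-y_i)$. Then $N^{-1}\sum_ig(y_i)=\int ag$ for all $g\in\mathcal T_{2r}$. For $g\in\mathcal T_r$, the inequality $|g|\le|g|*D_r^+$ therefore gives
$$\frac1N\sum_i|g(y_i)|\le3^d\|a\|_\infty\|g\|_1.\tag{11}$$

Let $\Pi$ be the orthogonal projection of $L^2(\mathbb T^d,\mathbb R^d)$ on $\nabla\mathcal T_r$. Its Fourier multiplier is $kk^\top|k|^{-2}\mathbb 1_{\{0<|k|_\infty<r\}}$. The periodic Riesz transforms and the cubic Fourier partial sums are bounded on $L^s$ for $1<s<\infty$, uniformly in $r$ (Grafakos, 2014). Hence $\Pi$ has norm at most some $C_q\ge1$ on $L^{q'}$, where $1/q+1/q'=1$.

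Set $\epsilon=1/(2C_q)$ and $\chi=\vartheta(\|a-1\|_\infty)$. Here $\vartheta$ equals 1 on $[0,\epsilon/2]$, equals 0 on $[\epsilon,\infty)$, and is affine in between.

Each $a(x)-1$ is an average of $N$ independent centred variables, bounded by $Cm$ and with variance at most $Cm$. Thus
$$\|a(x)-1\|_{(q)}\le C\sqrt{m/N},\qquad\mathbb P(|a(x)-1|>\epsilon/4)\le2e^{-cN/m},\tag{12}$$
by the inequalities of Rosenthal and Bernstein. Since $a-1\in\mathcal T_{4r}$, its supremum norm is at most twice its maximum modulus on a grid of $Cm$ points. This proves the bound on $\mathbb P(\chi<1)$.

Write $\partial_{i,l}$ for differentiation in the $l$th coordinate of $y_i$. The function $\chi$ is Lipschitz, and $|\partial_{i,l}\chi|\le Cmr/N$ almost everywhere.

*Integration by parts.* Let $\phi=(\phi_k)$ be the basis of $E_j$ obtained by centring the real Fourier basis and scaling it so that the $\nabla\phi_k$ are orthonormal in $L^2(\mathbb T^d,\mathbb R^d)$. Then $|\partial_l\phi|^2\le Cm$ and $|\partial_l\partial_{l'}\phi|^2\le Cmr^2$ everywhere.

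Represent $\xi\in E_j$ by $\widetilde\xi=(\langle\xi,\phi_k\rangle)_k$, so that $\widetilde T=\sum_i\phi(y_i)$. The matrix
$$\Gamma=\frac1N\sum_{i,l}\partial_l\phi(y_i)\,\partial_l\phi(y_i)^\top$$
has entries $\int a\nabla\phi_k\cdot\nabla\phi_{k'}$. Hence $\|\Gamma^{-1}\|\le2$ on the support of $\chi$. Define a Lipschitz vector field on $(\mathbb T^d)^N$ by
$$v_{i,l}=N^{-1}\chi\,\partial_l\phi(y_i)^\top\Gamma^{-1}\widetilde\xi,$$
extended by zero outside that support. Then $\sum_{i,l}v_{i,l}\,\partial_{i,l}\widetilde T=\chi\widetilde\xi$. Integrating by parts proves the required identity with $\rho=-\sum_k(\Gamma^{-1}\ell)_k\phi_k$, where
$$\ell=\frac1N\sum_{i,l}\Big[\chi\,\partial_l^2\phi(y_i)+(\partial_{i,l}\chi)\,\partial_l\phi(y_i)-\chi\,(\partial_{i,l}\Gamma)\Gamma^{-1}\partial_l\phi(y_i)\Big].$$
We set $\rho=0$ where $\chi=0$.

*The bound on $\rho$.* Work on $\{\chi>0\}$, and view $\ell$ as the linear form on $E_j$ with $\ell(\phi_k)=\ell_k$. Then
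$$\int a\nabla\rho\cdot\nabla g=-\ell(g),\qquad g\in E_j.\tag{13}$$
The first term of $\ell(g)$ is $\chi\int(a-1)\Delta g$. For the third, note that
$$\partial_{i,l}\Gamma=\frac1N\sum_{l'}\big(\partial_l\partial_{l'}\phi\,\partial_{l'}\phi^\top+\partial_{l'}\phi\,\partial_l\partial_{l'}\phi^\top\big)(y_i).$$
The second and third terms of $\ell(g)$ are therefore bounded in total by
$$\frac{Cm}N\cdot\frac1N\sum_i\big(r|\nabla g(y_i)|+|\nabla^2g(y_i)|\big).$$
By (11), Hölder's inequality and Bernstein's inequality,
$$|\ell(g)|\le Cr\big(\|a-1\|_q+m/N\big)\|\nabla g\|_{q'}.$$

Let $\Phi$ be a smooth vector field with $\|\Phi\|_{q'}\le1$. Write $\Pi\Phi=\nabla g$ with $g\in E_j$, so that $\|\nabla g\|_{q'}\le C_q$. By (13),
$$\int\nabla\rho\cdot\Phi=-\ell(g)-\int(a-1)\nabla\rho\cdot\nabla g\le Cr\big(\|a-1\|_q+m/N\big)+\tfrac12\|\nabla\rho\|_q.$$
Taking the supremum over $\Phi$ and using (12), we get $(\mathbb E\|\nabla\rho\|_q^q)^{1/q}\le Cr\sqrt{m/N}$.

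Finally, translate all the $y_i$ by the same vector. This leaves $\chi$ unchanged and acts orthogonally on the family $(\nabla\phi_k)$, so it translates $\nabla\rho$ by that vector. The law of $\nabla\rho(x)$ therefore does not depend on $x$, and $\|\nabla\rho(x)\|_{(q)}^q=\mathbb E\|\nabla\rho\|_q^q$. ■

The second lemma turns a bound on a conditional score into a coupling. It is a conditional form of the comparison between score and transport distance used by Otto and Villani (2000) and by Ledoux, Nourdin and Peccati (2015).

**Lemma 2.** *Let $(A,W)$ be a random vector with finite moments of all orders and a smooth positive density $p$ such that $\nabla\log p$ is Lipschitz. Put $\theta(a,w)=\nabla_w\log p(a,w)+w$, and let $\eta>0$. From $(A,W)$ and an independent uniform variable one can generate a standard Gaussian vector $G$, independent of $A$, such that for all $u$,*
$$\|\langle W-G,u\rangle\|_{(q)}\le\|\langle\theta(A,W),u\rangle\|_{(q)}+\eta|u|.$$

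**Proof of Lemma 2.** Take a Brownian motion $(\mathsf b_t)$ and a standard Gaussian vector $G_0$, independent of each other and of $(A,W)$. Starting from $W_0=W$ and $G_0$, solve
$$dW_t=\nabla_w\log p(A,W_t)\,dt+\sqrt2\,d\mathsf b_t,\qquad dG_t=-G_t\,dt+\sqrt2\,d\mathsf b_t.$$
The first equation is the Langevin diffusion for the conditional law of $W$ given $A$, so $(A,W_t)$ has the law of $(A,W)$. The vector $G_t$ is standard Gaussian and independent of $A$. Subtracting the equations gives
$$W_t-G_t=e^{-t}(W-G_0)+\int_0^te^{s-t}\theta(A,W_s)\,ds.$$
By Minkowski's inequality, $(A,W_t,G_t)$ satisfies the required bound for large $t$. Draw $G$ from the conditional law of $G_t$ given $(A,W_t)$, evaluated at $(A,W)$. ■

The last lemma supplies all the lower bounds.

**Lemma 3.** *Let $I'$ be a cube or the torus, let $A\geq1$, and let $1\le M\le An$. Let $(g_x)_{x\in I'}$ be a jointly measurable family of $P$-centred functions such that, with integrals taken over $I'$:*

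*(a) $|g_x(y)|$, $Pg_x^2$ and $\int g_x(y)^2dx$ are all at most $AM$;*

*(b) $P\big(\int w(x)g_x\,dx\big)^2\le A\int w^2$ for all $w\in L^2(I')$;*

*(c) $\int Pg_x^3\,dx\ge M^2/A$.*

*Put $z_n(x)=\alpha_n(g_x)$, $z(x)=B(g_x)$, $\sigma^2(x)=Pg_x^2$ and $\Psi(y)=\int(y^3-3\sigma^2y)\,dx$. Then*
$$\mathbb E\Psi(z_n)\ge\frac{M^2}{A\sqrt n},\qquad\mathbb E\Psi(z)=0,\qquad\operatorname{Var}\Psi(z_n)+\operatorname{Var}\Psi(z)\le CM^2.$$
*Moreover, for every coupling of $z_n$ and $z$ and every $t\ge1$,*
$$\mathbb P\Big(\|z_n-z\|_{L^2(I')}\le\frac{cM}{t\sqrt n}\Big)\le C\Big(\frac n{M^2}+\frac1{t^2}\Big).$$
*The constants depend only on $A$ and the volume of $I'$.*

**Proof of Lemma 3.** The statements on the means follow from $\mathbb Ez_n(x)^3=n^{-1/2}Pg_x^3$ and from the symmetry of $z$. By (a),
$$\mathbb Ez(x)^4+\mathbb Ez_n(x)^4\le6\sigma^4(x)+Pg_x^4/n\le CM^2.\tag{14}$$

The covariance operator of $z$ has norm at most $A$ by (b), and trace at most $CM$ by (a). Its squared Hilbert–Schmidt norm is thus at most $CM$, and
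$$\operatorname{Var}\Psi(z)=6\iint(Pg_xg_{x'})^3\,dx\,dx'\le CM^2.$$

For $z_n$, let $z^-(x)=z_n(x)-n^{-1/2}g_x(X_1)$. This process is independent of $X_1$ and also satisfies the bound (14). The Efron–Stein inequality gives $\operatorname{Var}\Psi(z_n)\le n\,\mathbb E(\Psi(z_n)-\Psi(z^-))^2$, and
$$\Psi(z_n)-\Psi(z^-)=\frac3{\sqrt n}\int\big((z^-)^2-\sigma^2\big)g_x(X_1)\,dx+\frac3n\int z^-g_x(X_1)^2\,dx+\frac1{n^{3/2}}\int g_x(X_1)^3\,dx.$$
The first integral has second moment at most $CM^2$, by (b) and (14). The second has second moment at most $CM^3$, by (a) and Minkowski's inequality. The third is bounded by $CM^2$. Hence
$$\operatorname{Var}\Psi(z_n)\le C(M^2+M^3/n+M^4/n^2)\le CM^2.$$

By Chebyshev's inequality, under any coupling, $\Psi(z_n)-\Psi(z)\ge M^2/(2A\sqrt n)$ with probability at least $1-Cn/M^2$. On the other hand,
$$|\Psi(z_n)-\Psi(z)|\le\|z_n-z\|_2\,\|z_n^2+z_nz+z^2-3\sigma^2\|_2.$$
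By (14), the last factor exceeds $tM$ with probability at most $C/t^2$. The final assertion follows. ■
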